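# A SHORT CONVERGENCE PROOF AND A COUNTEREXAMPLE FOR AN INTERIOR-POINT TRUST-REGION ALGORITHM ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short analysis is given of the Lu–Yuan algorithm for minimizing a quadratic function over a bounded, strictly feasible affine section of a symmetric cone. Finite termination of the inner iterations and first-order optimality of all limit points are proved with no further assumption. The published claim that all limit points also satisfy the second-order condition is shown to be false. That claim is proved when the cone is a product of an orthant and at most one second-order cone, when the limit point is nondegenerate, or when convergence is sufficiently fast. In particular, it holds for almost every right-hand side.

**Key words.** interior-point algorithm, trust region, symmetric cone, second-order optimality condition

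**AMS subject classifications.** 90C26, 90C30, 90C51

## 1. Introduction

Interior-point methods for nonconvex problems are usually judged by the optimality conditions that their limit points satisfy. For quadratic programming, see Ye [17], and for its extension to symmetric cones, see Faybusovich and Lu [7]. For barrier methods with trust regions, see Conn, Gould, and Toint [3]. For the complexity of finding approximate first-order and second-order points over general cones, see Dvurechensky and Staudigl [5] and He and Lu [11].

Exact second-order conditions in the limit are more delicate. Gould and Toint [9] showed that a barrier method can miss the strong second-order condition, and Haeser [10] studied the difficulties that arise without constant rank. For nonlinear semidefinite programming, Arahata, Okuno, and Takeda [2] obtained the weak second-order condition using a regularity assumption that follows from nondegeneracy. Related rank conditions appear in Fukuda, Haeser, and Mito [8].

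Lu and Yuan [13] proposed an interior-point trust-region algorithm for quadratic programming over a symmetric cone, with a bounded and strictly feasible constraint set. Their main result [13, Theorems 4.1 and 4.2] makes three assertions:

1. Every inner loop terminates.
2. Every limit point of the outer iterates satisfies the first-order condition.
3. At every such point, the Hessian is positive semidefinite along the smallest face of the feasible set containing the point.

We give short proofs of the first two assertions at full strength. *The third is false as stated, so we prove it only under an additional hypothesis.* Any one of the following suffices: the cone is a product of an orthant and at most one second-order cone; the limit point is nondegenerate; or the iterates approach it at the rate $o(\eta_k^{-1/4})$, where $1/\eta_k$ is the weight of the barrier. Our counterexample has two second-order cones and rate $O(\eta_k^{-1/4})$.

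The simplification has two sources. First, both parts of the stopping test are treated together on one compact level set. This reduces [13, Lemmas 4.2–4.6] to one application of the standard trust-region argument of [3]. Second, the stopping test yields an inequality, (4.4) below, in which the barrier no longer appears. We therefore never extend the inverse Hessian of the barrier to the boundary, and we use Jordan algebras only in the nondegenerate case. The squares used in that case come from the squared-variable technique; see Lourenço, Fukuda, and Fukushima [12] and Ding and Wright [4].

Section 2 collects the facts about cones and barriers, and section 3 states the optimality conditions. The convergence proof is in section 4 and the counterexample is in section 5. Section 6 concludes.

## 2. Symmetric cone and ϑ-normal barrier

In this section we fix notation and give two lemmas. Let $E$ be a finite-dimensional Euclidean space and let $K\subset E$ be a symmetric cone. Thus $K$ is a closed convex cone that equals its dual cone, and its linear automorphisms act transitively on its interior $K^\circ$. Examples are the orthant $R^n_+$, the second-order cone, the cone $S^n_+$ of positive semidefinite matrices, and products of these.

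**DEFINITION 2.1.** *A $\vartheta$-normal barrier for $K$ is a $C^3$ function $F:K^\circ\to R$ with positive definite Hessian that tends to $+\infty$ at the boundary of $K$ and satisfies*

$$F(tx)=F(x)-\vartheta\ln t,\qquad |F'''(x)[h,h,h]|\le 2\|h\|_x^3 \tag{2.1}$$

*for all $x\in K^\circ$, $t>0$, and $h\in E$. Here $\|h\|_x=\langle h,F''(x)h\rangle^{1/2}$.*

We fix any such barrier. Differentiating the identity in (2.1) gives

$$F'(tx)=F'(x)/t,\qquad -\langle F'(x),x\rangle=\|x\|_x^2=\vartheta. \tag{2.2}$$

We need only one consequence of the inequality in (2.1). It belongs to the theory of Nesterov and Nemirovskii [14], and its dual form is [11, Lemma 1(vi)].

**LEMMA 2.1.** *If $x\in K^\circ$ and $h\in K$, then $\|h\|_x\le-\langle F'(x),h\rangle$.*

*Proof.* By continuity we may assume that $h\in K^\circ$. Let $\phi(t)=F(x+th)$ for $t\ge0$. By (2.1), the derivative of $(\phi'')^{-1/2}$ is at most 1, so $\phi''(t)\ge(t+1/\|h\|_x)^{-2}$. By (2.2), $\phi'(t)=\langle F'(h+x/t),h\rangle/t\to0$ as $t\to\infty$. Hence $-\phi'(0)=\int_0^\infty\phi''(t)\,dt\ge\|h\|_x$. ∎

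By [6, Theorem III.3.1], $E$ is a Euclidean Jordan algebra whose cone of squares is $K$. In particular, it has a commutative bilinear product $\circ$, with a unit $e$, such that

$$K=\{a^2\mid a\in E\},\qquad \langle a\circ y,z\rangle=\langle y,a\circ z\rangle .$$

Every element of $K$ has a square root in $K$. For symmetric matrices, $X\circ Y=(XY+YX)/2$. The next lemma is used only for nondegenerate points, and its proof is in the appendix.

**LEMMA 2.2.** *Let $v\in K$ and $x=v^2$.*

(a) *$v\circ E=x\circ E$.*

(b) *If $x\pm d\in K$, $s\in K$, and $\langle s,x\rangle=0$, then $d=v\circ a$ for some $a$ with $\langle s,a^2\rangle=0$.*

## 3. Optimality conditions

The problem is

$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ \ x\in K, \tag{3.1}$$

where $Q$ is symmetric and $A:E\to R^m$ is linear, with range $R(A)$. As in [13], we assume throughout that the feasible set $\mathcal F$ is bounded and meets $K^\circ$. We leave aside the trivial case $\ker A=\{0\}$.

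A point $x^*\in\mathcal F$ satisfies the *first-order condition* if there is $s^*$ such that

$$s^*\in K,\qquad Qx^*+c-s^*\in R(A^*),\qquad\langle s^*,x^*\rangle=0. \tag{3.2}$$

It satisfies the *second-order condition* of [13, Theorem 3.2] if $Q$ is positive semidefinite on the subspace parallel to the face of $\mathcal F$ that has $x^*$ in its relative interior. This subspace consists of the multiples of the vectors $d$ with $x^*\pm d\in\mathcal F$. The condition therefore reads

$$\langle d,Qd\rangle\ge0\quad\text{whenever}\quad x^*\pm d\in\mathcal F. \tag{3.3}$$

**DEFINITION 3.1.** *A point $x\in\mathcal F$ is nondegenerate if $A(x\circ E)=R(A)$.*

For $K=S^n_+$, this is the primal nondegeneracy of Alizadeh, Haeberly, and Overton [1]. It is known to be generic [1, 16], and we include the short argument.

**LEMMA 3.1.** *Given $K$ and $A$, for almost every $b\in R(A)$ all feasible points are nondegenerate.*

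*Proof.* The polynomial map $v\mapsto A(v^2)$ from $E$ to $R(A)$ has derivative $a\mapsto2A(v\circ a)$. By Sard's theorem, for almost every $b$ this derivative is onto at every preimage of $b$. Now apply Lemma 2.2(a). ∎

## 4. Interior-point trust-region algorithm

In this section we state the algorithm of [13] and analyze it. For $\eta>0$, the merit function is $f=q+F/\eta$. At a point $x\in\mathcal F\cap K^\circ$, define

$$\begin{aligned}
M(d)&=\langle f'(x),d\rangle+\tfrac12\langle d,f''(x)d\rangle,\\
\pi&=\max\{\langle f'(x),d\rangle\mid Ad=0,\ \|d\|_x\le1\},\\
\lambda&=\min\{\langle d,f''(x)d\rangle\mid Ad=0,\ \|d\|_x=1\},\\
\beta&=1+\|F''(x)^{-1/2}f''(x)F''(x)^{-1/2}\|.
\end{aligned}$$

The substitution $d'=F''(x)^{1/2}d$ shows that $\pi$, $\lambda$, and $\beta$ are the quantities $\|p_{k,j}\|$, $\lambda_{k,j}$, and $\beta_{k,j}$ of [13]. Call a step $d$ *admissible* for the radius $\alpha$ if $Ad=0$, $\|d\|_x\le\alpha$, and

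$$-M(d)\ge\theta\pi\min\{\pi/\beta,\alpha\},\qquad -M(d)\ge-\theta\lambda\min\{\lambda^2,\alpha^2\}. \tag{4.1}$$

These are conditions (4.12)–(4.15) of [13].

**ALGORITHM 4.1** (Lu and Yuan [13]).

*Step 0* **Initialization.** Choose $x\in\mathcal F\cap K^\circ$, $\eta_0>0$, $\alpha,\epsilon_1,\epsilon_2\in(0,1)$, $\theta\in(0,\frac12)$, $0<\eta_1'\le\eta_2'<1$, and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.

*Step 1* **Stopping test.** Put $\eta=\eta_k$. If $\eta\pi<\epsilon_1$ and $\eta\lambda>-\epsilon_2$, record $x_k=x$ and go to Step 5.

*Step 2* **Trial step.** Choose any admissible step $d$.

*Step 3* **Acceptance.** Put $\rho=(f(x+d)-f(x))/M(d)$ if $x+d\in K^\circ$, and $\rho=-\infty$ otherwise. If $\rho\ge\eta_1'$, replace $x$ by $x+d$.

*Step 4* **Radius.** Choose the new radius in $[\alpha,\infty)$ if $\rho\ge\eta_2'$, in $[\gamma_2\alpha,\alpha]$ if $\eta_1'\le\rho<\eta_2'$, and in $[\gamma_1\alpha,\gamma_2\alpha]$ if $\rho<\eta_1'$. Return to Step 1.

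*Step 5* **Parameter.** Choose $\eta_{k+1}>\eta_k$, subject to $\eta_k\to\infty$. Replace $k$ by $k+1$ and return to Step 1.

The outer iterate $x_k$ is denoted by $x_{k+1,0}$ in [13]. The results of this section allow each inner loop to start with any positive radius. We begin with what the stopping test provides.

**LEMMA 4.1.** *Let $C_1=\vartheta+\sqrt\vartheta$ and $C_2=2/(1-\epsilon_1)^2$. If the stopping test holds at $x$ with parameter $\eta$, then there is $s$ such that*

$$s\in K,\qquad Qx+c-s\in R(A^*), \tag{4.2}$$

$$0\le\langle s,x\rangle\le C_1/\eta, \tag{4.3}$$

$$\langle d,Qd\rangle\ge-C_2\,\eta\,\langle s,h\rangle^2\quad\text{whenever } Ad=0\text{ and } h\pm d\in K. \tag{4.4}$$

*Proof.* On $\ker A$, the functional $\langle f'(x),\cdot\rangle$ has norm $\pi$ with respect to $\|\cdot\|_x$. Extend it to $E$ with the same norm. The extension is represented by $f'(x)-A^*y$ for some $y$. With $s=Qx+c-A^*y$, we obtain

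$$|\langle\eta s+F'(x),h\rangle|\le\epsilon_1\|h\|_x\quad\text{for all }h\in E. \tag{4.5}$$

By Lemma 2.1, it follows that

$$\eta\langle s,h\rangle\ge(1-\epsilon_1)\|h\|_x\quad\text{for all }h\in K. \tag{4.6}$$

Thus $s$ lies in the dual cone of $K$, which is $K$. Taking $h=x$ in (4.5) and using (2.2) gives (4.3).

Now let $Ad=0$ and $h\pm d\in K$. The test $\eta\lambda>-\epsilon_2>-1$ gives $\langle d,Qd\rangle\ge-2\|d\|_x^2/\eta$. By (4.6),

$$\|d\|_x\le\tfrac12\big(\|h+d\|_x+\|h-d\|_x\big)\le\frac{\eta\langle s,h\rangle}{1-\epsilon_1}.$$

These two estimates prove (4.4). ∎

The bound (4.3) is the estimate (4.22) of [13]. Next we show that the stopping test is always reached.

**THEOREM 4.1.** *Every inner loop of Algorithm 4.1 terminates after finitely many iterations.*

*Proof.* Fix $\eta$ and suppose that the test always fails. The iterates stay in a set $S=\{x\in\mathcal F\cap K^\circ\mid f(x)\le\text{const}\}$, which is compact because $\mathcal F$ is compact and $F$ is a barrier. On $S$, the number $\beta$ is bounded and the norms $\|\cdot\|_x$ are uniformly equivalent to the Euclidean norm. At each iteration $\pi\ge\epsilon_1/\eta$ or $\lambda\le-\epsilon_2/\eta$. In either case (4.1) gives

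$$-M(d)\ge\kappa\min\{1,\alpha^2\}, \tag{4.7}$$

where $\kappa>0$ does not depend on the iteration.

Since $f''$ is uniformly continuous near $S$, there is $\delta\in(0,1]$ such that $x\in S$ and $\|d\|_x\le\delta$ imply $x+d\in K^\circ$ and

$$|f(x+d)-f(x)-M(d)|\le(1-\eta_2')\kappa\|d\|_x^2 .$$

So if $\alpha\le\delta$, then $\rho\ge\eta_2'$ and the radius does not decrease. Consequently, the radius never falls below the smaller of its initial value and $\gamma_1\delta$.

By (4.7), each accepted step now reduces $f$ by at least a fixed positive amount. As $f$ is bounded on $S$, all steps are eventually rejected. But then $\alpha\to0$, a contradiction. ∎

We can now pass to the limit. Each of the three cases below comes from a choice of $h$ in (4.4).

**THEOREM 4.2.** *Let $x^*$ be the limit of a subsequence of $\{x_k\}$. Then $x^*$ satisfies the first-order condition* (3.2). *It also satisfies the second-order condition* (3.3) *if at least one of the following holds:*

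(a) *$K$ is an orthant, a second-order cone, or the product of an orthant and one second-order cone;*

(b) *$x^*$ is nondegenerate;*

(c) *$\|x_k-x^*\|=o(\eta_k^{-1/4})$ along the subsequence.*

*Proof.* All limits are taken along the subsequence, which we refine when needed. Let $s_k$ be given by Lemma 4.1. Fix $z\in\mathcal F$ and $r>0$ such that $K$ contains the closed ball of radius $r$ about $z$. By (4.2),

$$r\|s_k\|\le\langle s_k,z\rangle=\langle s_k,x_k\rangle+\langle Qx_k+c,z-x_k\rangle .$$

The right-hand side is bounded, so we may assume that $s_k\to s^*$. Passing to the limit in (4.2) and (4.3) gives (3.2).

For the second-order condition, let $x^*\pm d\in\mathcal F$, so that $Ad=0$.

(a) Regard each coordinate of the orthant as a separate block. If the second-order cone block of $x^*$ is a nonzero boundary point, it spans an extreme ray. The same block of $d$ is then $\tau$ times it, with $|\tau|\le1$. In all other cases put $\tau=0$. Let

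$$d_k=d+\tau(x_k-x^*),$$

so that $Ad_k=0$ and $d_k\to d$. In a block where $x^*$ is not interior, we have $d=\tau x^*$ and hence $d_k=\tau x_k$. In a block where $x^*$ is interior, $2x^*\pm d$ is interior. Therefore $2x_k\pm d_k\in K$ for large $k$. Taking $h=2x_k$ in (4.4) gives $\langle d_k,Qd_k\rangle\ge-4C_1^2C_2/\eta_k$, and (3.3) follows.

(b) Write $x_k=v_k^2$ with $v_k\in K$. Since $\|v_k\|^2=\langle x_k,e\rangle$ is bounded, we may assume that $v_k\to v\in K$, where $v^2=x^*$. By Lemma 2.2(b), $d=v\circ a$ with $\langle s^*,a^2\rangle=0$.

The maps $B_k:E\to R(A)$ given by $B_ky=A(v_k\circ y)$ converge to a map that is onto, by nondegeneracy and Lemma 2.2(a). Also $B_ka\to Ad=0$. Hence

$$a_k=a-B_k^*(B_kB_k^*)^{-1}B_ka$$

is defined for large $k$ and tends to $a$. The vectors $d_k=v_k\circ a_k$ satisfy $Ad_k=0$ and $d_k\to d$.

For $t>0$, take $h=(x_k+t^2a_k^2)/(2t)$. Then $h\pm d_k=(v_k\pm ta_k)^2/(2t)\in K$. The infimum of $\langle s_k,h\rangle^2$ over $t>0$ is $\langle s_k,x_k\rangle\langle s_k,a_k^2\rangle$. Thus (4.3) and (4.4) give

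$$\langle d_k,Qd_k\rangle\ge-C_1C_2\langle s_k,a_k^2\rangle\to-C_1C_2\langle s^*,a^2\rangle=0 .$$

(c) By (3.2), (4.2), and (4.3),

$$0\le\langle s_k,x^*\rangle\le\langle s_k,x^*\rangle+\langle s^*,x_k\rangle=\langle s_k,x_k\rangle-\langle x_k-x^*,Q(x_k-x^*)\rangle=o(\eta_k^{-1/2}).$$

Take $h=x^*$ in (4.4) and let $k\to\infty$. ∎

Combining case (b) with Lemma 3.1 gives the following.

**COROLLARY 4.1.** *Given $K$ and $A$, there is a set of measure zero in $R(A)$ with the following property. If $b$ lies outside it and $\mathcal F$ is bounded and meets $K^\circ$, then for all $Q$ and $c$, every limit point of $\{x_k\}$ in every run of Algorithm 4.1 satisfies both* (3.2) *and* (3.3).

## 5. A counterexample to unconditional second-order convergence

In this section we show that the additional hypotheses in Theorem 4.2 cannot simply be deleted. Let $K=S^2_+\times S^2_+$, which is isomorphic to a product of two three-dimensional second-order cones. We use the standard barrier $F(X_+,X_-)=-\ln\det X_+-\ln\det X_-$. Let $Ax=b$ describe the affine subspace of pairs

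$$X_\pm=\begin{pmatrix}w_1&w_2\\ w_2&1-w_1\pm w_3\end{pmatrix},\qquad w\in R^3 .$$

We use $w$ as coordinates and write $|\cdot|$ for the Euclidean norm on $R^3$. Put $u(w)=w_1-w_1^2-w_2^2$. The objective and the barrier are

$$q=u-w_3^2=w_1-|w|^2,\qquad F=-\ln(u^2-w_1^2w_3^2). \tag{5.1}$$

Each $w_i$ is the restriction of a linear function of $(X_+,X_-)$, so this is an instance of (3.1).

The feasible set is bounded and meets $K^\circ$. It is the convex hull of the circle $\{u=0,\ w_3=0\}$ and the segment joining $(0,0,\pm1)$, the classical example of a convex set whose extreme points do not form a closed set [15, section 18]. Since $q=-w_3^2$ on the segment, *the point $w=0$ violates* (3.3).

We shall make the algorithm follow the strictly feasible points

$$P_n=\Big(\frac1n,\ \sqrt{\frac1n-\frac3{2n^2}},\ 0\Big),\qquad u_n:=u(P_n)=\frac1{2n^2},\qquad n\ge2 .$$

**THEOREM 5.1.** *Fix any initial radius $\alpha$ and any constants $\epsilon_1,\epsilon_2,\theta,\eta_1',\eta_2',\gamma_1,\gamma_2$ allowed in Step 0. There is an integer $N$ such that, for every increasing sequence $\eta_k\to\infty$ with $\eta_0\ge4N^2$, Algorithm 4.1 has a run on problem* (5.1) *that starts at $P_N$, keeps its radius constant, and converges to $w=0$. In this run $|x_k|=O(\eta_k^{-1/4})$.*

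*Proof.* Write $\mu=1/\eta$. Suppose that the current point is $P_n$ and that

$$u_n\ge2\mu. \tag{5.2}$$

Let $\sigma=1-2\mu/u_n\in[0,1)$ and $\ell(d)=\nabla u(P_n)^Td$. Near $P_n$ we have $F=-2\ln u+w_1^2w_3^2/u^2+O(w_3^4)$, and $w_1^2=2u_n$ at $P_n$. Hence, at $P_n$,

$$\|d\|_{P_n}^2=\frac{2\ell(d)^2}{u_n^2}+\frac{4|d|^2}{u_n},\qquad\langle f',d\rangle=\sigma\ell(d),\qquad\langle d,f''d\rangle=\mu\|d\|_{P_n}^2-2|d|^2. \tag{5.3}$$

It follows that

$$\pi\le\sigma u_n,\qquad\lambda=\mu-u_n/2=-\sigma u_n/2, \tag{5.4}$$

where the minimum defining $\lambda$ is attained in the direction $(0,0,1)$.

If the stopping test holds, then $\lambda>-\mu$, so $u_n<4\mu$. If it fails, then (5.4) gives $\sigma u_n\ge\epsilon\mu$ with $\epsilon=\min\{\epsilon_1,\epsilon_2\}$, and therefore

$$\sigma=\frac{\sigma u_n}{\sigma u_n+2\mu}\ge\frac\epsilon3. \tag{5.5}$$

Suppose that the test fails. Consider the step $d=P_{n+1}-P_n$, and let $\Delta=u_n-u_{n+1}$. In the following estimates the implied constants are absolute. From the definition of $P_n$, and because $u$ is quadratic,

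$$\Delta=n^{-3}+O(n^{-4}),\qquad|d|^2=O(n^{-3}),\qquad\ell(d)=|d|^2-\Delta=O(n^{-3}).$$

Using (5.2) and (5.3), we obtain $\|d\|_{P_n}^2=O(n^{-1})$ and

$$\begin{aligned}
-M(d)&=\sigma\Delta-\mu\,\ell(d)^2/u_n^2=\sigma\Delta+O(n^{-4}),\\
f(P_n)-f(P_{n+1})&=\Delta+2\mu\ln(1-\Delta/u_n)=\sigma\Delta+O(n^{-4}).
\end{aligned}$$

By (5.5), $\sigma\Delta$ is at least $\epsilon\Delta/3$, which has order $n^{-3}$. By (5.4) and $\beta\ge1$, both right-hand sides in (4.1) are at most $u_n^2=O(n^{-4})$. Moreover,

$$u_{n+1}-2\mu=\sigma u_n-\Delta\ge\epsilon u_n/3-\Delta .$$

So there is $N$, independent of $\mu$, such that for $n\ge N$ the step $d$ is admissible, $\rho\ge\eta_2'$, and $u_{n+1}\ge2\mu$.

Start at $P_N$. Whenever the test fails at $P_n$, move to $P_{n+1}$ and keep the radius. Condition (5.2) holds initially, and it is preserved both by these steps and by increases of $\eta$. This is therefore a run of Algorithm 4.1. Its $k$th inner loop ends at a point $P_n$ with $2/\eta_k\le u_n<4/\eta_k$. Thus $n^2>\eta_k/8$ and $|x_k|=O(n^{-1/2})=O(\eta_k^{-1/4})$. ∎

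Theorem 5.1 disproves the second-order assertion of [13, Theorem 4.2]. It also shows that case (a) of our Theorem 4.2 does not extend to two second-order cones, and that $o$ cannot be replaced by $O$ in case (c). Placing $X_+$ and $X_-$ on the diagonal of a block matrix gives the same example for $K=S^4_+$.

The gap in [13] is in the last step of the proof. Approximate semidefiniteness is known on the null spaces of $AF''(x_k)^{-1/2}$, and semidefiniteness is inferred on the null space of the limit operator. The latter space can be larger than any limit of the former ones. In our example the dimension rises from 3 to 5.

## 6. Concluding remarks

Termination and first-order convergence of Algorithm 4.1 follow from compactness and Lemma 2.1. The second-order conclusion needs an additional hypothesis, and the three given here all work through (4.4). We do not claim that they are necessary. The counterexample uses the freedom in Step 2: its steps are admissible, but they do not minimize the model. We have not determined whether the unconditional conclusion can also fail when every subproblem is solved exactly.

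## Appendix

We prove Lemma 2.2 from three standard facts [6, Theorem III.1.2, Theorem IV.2.1, and Proposition IV.1.1].

- Every $v\in E$ can be written as $\sum_i\nu_ie_i$, where the $e_i$ are orthogonal primitive idempotents with sum $e$. We have $v\in K$ if and only if all $\nu_i\ge0$.
- For these idempotents there is an orthogonal decomposition $E=\bigoplus_{i\le j}E_{ij}$ such that multiplication by any $\sum_it_ie_i$ acts on $E_{ij}$ as the scalar $(t_i+t_j)/2$.
- For an idempotent $g$, the space $Z(g)=\{a\mid g\circ a=0\}$ is a subalgebra.

*Proof of Lemma 2.2.* Write $v=\sum_i\nu_ie_i$ with $\nu_i\ge0$, so that $x=\sum_i\nu_i^2e_i$.

(a) Both spaces are the sum of the $E_{ij}$ with $(\nu_i,\nu_j)\ne(0,0)$.

(b) If $g$ is a sum of some of the $e_i$, then multiplication by $g$ is positive semidefinite. Since $\langle g,z^2\rangle=\langle g\circ z,z\rangle$, the equality $\langle g,z^2\rangle=0$ forces $z\in Z(g)$ and hence $z^2\in Z(g)$. In other words,

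$$y\in K,\quad\langle g,y\rangle=0\quad\Longrightarrow\quad y\in Z(g). \tag{A.1}$$

Take $g=\sum_{\nu_i>0}e_i$ and $g'=e-g$. The space $Z(g')$ is the sum of the $E_{ij}$ with $\nu_i,\nu_j>0$. It is orthogonal to $Z(g)$, and multiplication by $v$ maps it onto itself.

The two numbers $\langle g',x\pm d\rangle$ are nonnegative and have sum zero. By (A.1), $x\pm d\in Z(g')$. Hence $d\in Z(g')$, and $d=v\circ a$ for some $a\in Z(g')$.

Finally, $0=\langle s,x\rangle=\sum_i\nu_i^2\langle s,e_i\rangle$ is a sum of nonnegative terms, so $\langle s,g\rangle=0$. By (A.1), $s\in Z(g)$. Since $a^2\in Z(g')$, we conclude that $\langle s,a^2\rangle=0$. ∎
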